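# MargRC: Exact Marginals from Fixed-Length Random Coding in Stochastic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic federated learning sends a random binary mask by pointing to one of $N$ candidates drawn from a shared prior. The usual rule, minimal random coding (MRC), is biased for every finite $N$. Since the receiver only averages the masks, we ask for the smallest $N$ at which some rule reproduces all $k$-wise marginals of the posterior *exactly*. Let $D$ and $V$ be the mean and variance of the log-likelihood ratio. For Bernoulli parameters bounded away from 0 and 1, we prove that the answer is

$$\log N=D+h_{\lceil k/2\rceil}\sqrt V+\tfrac12\log(1+V)+O(1),$$

uniformly in the dimension, where $h_r$ is the largest zero of the $r$-th Hermite polynomial. Since $h_1=0$, exact means and covariances incur no dispersion term, whereas small total-variation error does. The coefficient of $\sqrt V$ remains asymptotically sharp for all $k=o(V)$. MRC attains the optimum, up to one candidate, when it is run on a recalibrated posterior. For $k=1$ we also give a nearly optimal rule in closed form.

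## 1 Introduction

In federated learning (FL), clients train a common model by exchanging updates with a federator (McMahan et al., 2017), and the size of these updates often limits the system. Stochastic FL represents an update by a distribution, typically a product of Bernoulli laws. Examples are probabilistic mask training (Isik et al., 2023) and stochastic quantization (Alistarh et al., 2017). A sample from such a distribution can be sent by MRC (Havasi et al., 2019), at a cost close to its KL-divergence from a shared prior. Isik et al. (2024) used this on the uplink, and BiCompFL (Egger et al., 2025) uses it in both directions.

MRC has a fixed message length and a fixed running time, but it samples from the wrong distribution. In particular, it turns an unbiased quantizer into a biased one. Egger et al. therefore base their analysis on a bias bound for one Bernoulli coordinate, of order $\sqrt{\log N/N}$, and add error feedback to prove convergence. Exact sampling would remove the bias. At fixed length, however, it costs the max-divergence, which can exceed the KL-divergence by an unbounded factor.

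The federator needs less than an exact sample. The bias and mean squared error of an average of independent masks depend only on their one-dimensional marginals, and its covariance depends only on their pairwise marginals. This leads to our question: *how many candidates are needed for the selected mask to have exactly the right marginals up to order $k$?*

### 1.1 Contributions

- For every fixed $k$, we determine the number of candidates up to a constant factor that does not depend on the dimension (Theorem 2). Coordinates may have different priors and posteriors.
- For growing $k=o(V)$, we show that the cost above the KL-divergence is $(1+o(1))\sqrt{2kV}$ nats (Theorem 3).
- We give two encoders that use the MRC decoder unchanged. One is optimal up to one candidate for every $k$ (Proposition 1). The other is explicit and exactly unbiased (Theorem 1), and it removes the MRC error term from the contraction bound of Egger et al.
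- For the uniform prior, our lower bounds apply to all fixed-length codes. This gives the cost, up to $O(1)$ bits, of simulating a binary symmetric channel with $k$-wise independent errors (Corollary 2).

## 2 Preliminaries: Selection Rules with Exact Marginals

**Priors and Posteriors.** Logarithms are natural. Consider one block of $d$ coordinates. The prior $P$ and the posterior $Q$ are product Bernoulli laws with parameters $p,q\in(0,1)^d$. Put

$$\lambda_j=\log\frac{q_j(1-p_j)}{p_j(1-q_j)},\qquad v_j=q_j(1-q_j),\qquad S(x)=\sum_j\lambda_j(x_j-q_j).$$

Let $D=\mathrm{D_{KL}}(Q\|P)$, $\bar D=\mathrm{D_{KL}}(P\|Q)$ and $V=\sum_j\lambda_j^2v_j$. Then $Q(x)/P(x)=e^{D+S(x)}$, and under $Q$ the variable $S$ has mean $0$ and variance $V$.

**Selection Rules.** Both parties generate i.i.d. candidates $X^1,\dots,X^N\sim P$. A *rule* chooses an index $I\in[N]$, using $p$, $q$, the candidates and private randomness. The index is sent with $\lceil\log_2N\rceil$ bits, and the receiver outputs $Y=X^I$.

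A rule is *$k$-exact* if any $k$ coordinates of $Y$ have the same joint law as under $Q$. Equivalently, $\mathbb Ef(Y)=0$ for all $f$ in

$$\mathcal F_k=\{f:\{0,1\}^d\to\mathbb R\ :\ \deg f\le k,\ \mathbb E_Qf=0\}.$$

Thus $1$-exact means unbiased. We write $N_k$ for the least $N$ that admits a $k$-exact rule.

**MRC.** MRC picks $i$ with probability proportional to $Q(X^i)/P(X^i)$. Its output has density $\mathbb E\big[N/(e^{D+S(x)}+\sum_{i\ge2}e^{D+S(X^i)})\big]$ with respect to $Q$. This density is strictly decreasing in $S(x)$. Hence, if $q\ne p$, then $\mathbb ES(Y)<0$, and MRC is biased for every $N$.

**Hermite Polynomials.** Let $G$ be standard normal, and let $\mathrm{He}_r$ be the monic orthogonal polynomials of its law. The largest zero of $\mathrm{He}_r$ is $h_r$. Thus $h_1=0$, $h_2=1$, $h_3=\sqrt3$, and $h_r\sim2\sqrt r$.

## 3 MargRC

We present two variants of *marginal-exact random coding* (MargRC). Both change only the encoder, so they can be used on the uplink, on the downlink, and with relayed indices.

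**Calibrated Posterior.** The variant MargRC-CP finds a minimizer $f^\star\in\mathcal F_k$ of the convex function

$$\Psi(f)=\mathbb E\log\sum_{i=1}^Ne^{f(X^i)}.$$

It then runs ordinary MRC with the posterior $Q^\star\propto Pe^{f^\star}$. For $k=1$, this posterior is again a product of Bernoulli laws.

**Proposition 1.** *Suppose that $\mathbb E\max_{i\le N}f(X^i)>0$ for every nonzero $f\in\mathcal F_k$. Then $f^\star$ exists and MargRC-CP is $k$-exact. The hypothesis holds for every $N>N_k$.*

**Closed Form.** For $k=1$, no optimization is needed. Let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped, and define

$$\phi(s)=\begin{cases}-s,&s\le-1,\\(1-s)^2/4,&|s|\le1,\\0,&s\ge1,\end{cases}\qquad w(x)=\phi(S(x))+\sum_j|x_j-q_j|\big[\phi(S(x^{\oplus j}))-\phi(S(x))\big].$$

Reweighting $Q$ by $w$ removes the masks whose likelihood ratio is far above $e^D$, yet leaves every coordinate mean unchanged (Lemma 1). The variant MargRC-CF samples from such a reweighted law by rejection. It aims slightly past $q$ to compensate for the event that no candidate is accepted.

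> **Algorithm 1: MargRC-CF**
>
> **Require:** $p\in[\alpha,1-\alpha]^d$, $q\in[\beta,1-\beta]^d$, and candidates $X^1,\dots,X^N$.
>
> 1. Set $\tau=\beta/(4(1+D))$, $\eta=\tau/(1+\tau)$ and $q'=q+\tau(q-p)$. Primes denote quantities computed from $(p,q')$.
> 2. Set $Z=\frac e2\big(\frac12+D'+\bar D'/\alpha\big)$ and $a(x)=e^{S'(x)}w'(x)/Z$.
> 3. Scan $i=1,\dots,N-1$, accepting $X^i$ with probability $a(X^i)$. Stop at the first acceptance.
> 4. Toss an independent coin with heads probability $(1-\eta)/\rho$, where $\rho=1-(1-\mathbb E_Pa)^{N-1}$.
> 5. If a candidate was accepted and the coin shows heads, send its index. Otherwise send $N$.

The coin in Step 4 can be tossed exactly without computing $\rho$, as the proof of Theorem 1 shows.

## 4 Theoretical Results

Throughout, $\alpha,\beta\in(0,1/2]$. All proofs are in Appendix B.

**Unbiased Compression.** We begin with the explicit rule.

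**Theorem 1.** *Let $p\in[\alpha,1-\alpha]^d$ and $q\in[\beta,1-\beta]^d$. Algorithm 1 is well defined and satisfies $\mathbb EY=q$ whenever*

$$N\ge27\,e^D\Big(1+D+\frac{\bar D}\alpha\Big)\log\frac{9(1+D)}\beta .$$

*If $\beta=\alpha$, then $N\ge C_\alpha e^D\sqrt{1+D}\,\log(2+D)$ also suffices. The expected number of real-arithmetic operations is $O(Nd)$.*

Some dependence on $\beta$ is necessary. All candidates have a one in coordinate $j$ with probability $p_j^N$, so unbiasedness forces $q_j\ge p_j^N$.

The mean and the mean squared error of a compressor depend only on its one-dimensional marginals. The guarantees of Alistarh et al. (2017) therefore transfer without loss.

**Corollary 1.** *Let $\mathcal C$ apply the $s$-level stochastic quantizer to $\mathbf g\in\mathbb R^d$, with rounding probabilities in $(0,1)$, and send the rounding bits block by block with $1$-exact rules. Then*

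$$\mathbb E\,\mathcal C(\mathbf g)=\mathbf g,\qquad\mathbb E\|\mathcal C(\mathbf g)-\mathbf g\|^2\le\min\{d/s^2,\sqrt d/s\}\,\|\mathbf g\|^2.$$

By comparison, the compressor in Egger et al. (2025, Lemma 1) spends one index per entry, is biased, and has an additional error term that depends on $N$.

**Communication Cost.** Our main result gives the cost of each order of exactness.

**Theorem 2.** *For every $k\ge1$ and $\alpha$ there is a constant $C_{k,\alpha}$ such that, for all $d$ and all $p,q\in[\alpha,1-\alpha]^d$,*

$$\Big|\log N_k-D-h_{\lceil k/2\rceil}\sqrt V-\tfrac12\log(1+V)\Big|\le C_{k,\alpha}.$$

The orders come in pairs, so exact covariances cost only $O(1)$ bits more than exact means:

| Order $k$ | $N_k$, up to a constant factor |
|---|---|
| 1, 2 | $e^{D}\sqrt{1+V}$ |
| 3, 4 | $e^{D+\sqrt V}\sqrt{1+V}$ |
| 5, 6 | $e^{D+\sqrt{3V}}\sqrt{1+V}$ |

In this setting $V\asymp D$. Hence Algorithm 1 is within $\log\log(3+D)+O(1)$ nats of the optimum.

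The Hermite zeros arise as follows. A rule with $N$ candidates can rarely output a mask with $D+S>\log N$. A $k$-exact rule must nevertheless reproduce $k$ moments of the nearly Gaussian variable $S/\sqrt V$. Among laws with $2r-1$ Gaussian moments, Gauss–Hermite quadrature has the smallest upper endpoint, namely $h_r$. The main work is to match all marginals exactly, of which there are about $d^k$, while losing only a constant factor.

**Growing Order.** The second term remains correct far beyond fixed $k$.

**Theorem 3.** *Fix $\alpha$. Along any sequence of instances with $p,q\in[\alpha,1-\alpha]^d$, $k\ge3$ and $k/V\to0$,*

$$\log N_k=D+(1+o(1))\,h_{\lceil k/2\rceil}\sqrt V .$$

*In particular, if also $k\to\infty$, then $\log N_k-D\sim\sqrt{2kV}$.*

**General Codes.** A *fixed-length code* has shared randomness independent of the input, a message in $[N]$, and an arbitrary decoder with output $Y\in\{0,1\}^d$.

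**Corollary 2.** *Let $P$ be uniform. Consider fixed-length codes such that, for every input $b\in\{0,1\}^d$, the vector $Y\oplus b$ has the $k$-wise marginals of $Q$. The least message size of such a code obeys Theorems 2 and 3 in place of $N_k$.*

For example, take a binary symmetric channel with capacity $\mathsf C$ and dispersion $\mathsf V>0$. Simulating $d$ uses with exactly $k$-wise independent errors costs $d\mathsf C+h_{\lceil k/2\rceil}\sqrt{d\mathsf V}+\frac12\log d+O(1)$ nats.

## 5 Related Work

The standard analysis of MRC (Havasi et al., 2019) rests on Chatterjee and Diaconis (2018), and its bias is $O(1/N)$ (Agapiou et al., 2017). Other fixed-budget samplers were analyzed by Block and Polyanskiy (2023) and Flamich and Wells (2024). For memoryless channels, simulation with total-variation error $\varepsilon$ has second-order term $\sqrt V\,\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the normal distribution function (Cao et al., 2022). See also Lungu et al. (2026) and, for selection among candidates, *Selected-Sequence Simulation* (2026). These guarantees are approximate. By Corollary 2, exact means and covariances for the binary symmetric channel are cheaper, by order $\sqrt d$, than any fixed total-variation error below $1/2$.

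Exact samplers reach the KL rate in expected length (Li and El Gamal, 2018; Hill et al., 2026). They need variable-length messages, and they examine a number of candidates exponential in the max-divergence (Goc and Flamich, 2024). The closest work on unbiasedness is by Shah et al. (2022). They debias a variant of MRC for two symmetric privacy mechanisms by rescaling the output, with a budget governed by the max-divergence. We assume no symmetry, and our output remains a binary mask.

The case $k=1$ is related to random $0/1$ polytopes (Dyer et al., 1992). For points near the center of the cube with $D\asymp d$, the scale $e^{-D}/\sqrt d$ is known from estimates of half-space depth (Gatzouras et al., 2005; Brazitikos and Pafis, 2026). Orthogonal polynomials are a standard tool for $k$-wise independence (Tietäväinen, 1990; Benjamini et al., 2012), and Boppana et al. (2019) found the scale $\sqrt{kd}$ for the Hamming weight of $k$-wise uniform bits. Our lower bounds adapt this method and its spectral form (Navon and Samorodnitsky, 2009). To our knowledge, $N_k$ has not been studied before, and the matching upper bounds are new.

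Several tools have earlier sources. The weight $w$ extends the fixed-size sampling design of Sampford (1967) to unequal coefficients. Its positivity is a smoothed form of the inequality behind the proof of Khintchine's inequality by Latała and Oleszkiewicz (1994). Proposition 1 is a maximum-entropy calibration in the style of Chen et al. (1994). The random index in Lemma 3 is borrowed from the zero-bias construction of Goldstein and Reinert (1997).

## 6 Conclusion

The bias of MRC can be removed at fixed length, and without changing the decoder, for $\frac12\log(1+V)+O(1)$ nats above the KL-divergence. Exact covariances cost a further constant, and higher orders are priced by Hermite zeros. Two questions remain open: the sharp constant when $k$ is proportional to $V$, and a closed-form rule for $k=2$.

## Impact Statement

This is a theoretical study of compression, and we foresee no specific societal risk from it.

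## A Reproducibility

We report no experiments, and we have not optimized constants. The proofs use Gauss quadrature, the Hoeffding and Berry–Esseen inequalities, and the following three results.

**(H) Hypercontractivity** (O'Donnell, 2014, Chapter 10). If $q\in[\alpha,1-\alpha]^d$ and $\deg f\le k$, then $\|f\|_{L^4(Q)}\le C_\alpha^k\|f\|_{L^2(Q)}$.

**(R) Restricted range** (Mhaskar and Saff, 1987; Saff and Totik, 1997, Section III.6). For each $\varepsilon>0$ and all sufficiently large $m$, every polynomial $\Pi$ of degree at most $m$ satisfies

$$\int_{|z|>(1+\varepsilon)\sqrt{2m}}|\Pi(z)|e^{-z^2/2}dz\le\frac12\int_{|z|\le(1+\varepsilon)\sqrt{2m}}|\Pi(z)|e^{-z^2/2}dz.$$

**(B) Linear Bernoulli factory** (Huber, 2016). Let $M>1$. Given a coin of unknown bias $u$ with $Mu\le1/2$, one can toss a coin of bias $Mu$ using at most $19M$ tosses in expectation.

## B Proofs and Intermediate Results

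### B.1 The Two Encoders

**Proof of Proposition 1.** By compactness and homogeneity, $\Psi(f)\ge\mathbb E\max_if(X^i)\ge c\|f\|$ on $\mathcal F_k$, for some $c>0$. Hence $\Psi$ has a minimizer $f^\star$. Its derivative at $f^\star$ in a direction $f\in\mathcal F_k$ equals $\mathbb Ef(Y)$, where $Y$ is the output of MargRC-CP. This derivative vanishes, so the rule is $k$-exact.

For the last claim, a $k$-exact rule gives $\mathbb E\max_{i\le N_k}f(X^i)\ge\mathbb Ef(Y)=0$. A nonzero $f\in\mathcal F_k$ is nonconstant, and $P$ has full support. One more candidate therefore strictly increases the expected maximum. ∎

**Lemma 1.** *Let $p\in[\alpha,1-\alpha]^d$ and $q\in(0,1)^d$. Then $\mathbb E_Q[w(X)(X-q)]=0$, and*

$$\mathbb E_Qw\ge\max\{\tfrac14,\tfrac12\mathbb E_Q|S|\},\qquad0\le e^{S}w\le\tfrac e2\big(\tfrac12+D+\bar D/\alpha\big).$$

*Proof.* Put $g=\phi(S)$, and let $E_j$ average over coordinate $j$ under $Q$. Then $w=g+\sum_j(E_jg-g)$. The expectation $\mathbb E_Q[(X_i-q_i)(E_jg-g)]$ is $0$ for $j\ne i$, and it is $-\mathbb E_Q[(X_i-q_i)g]$ for $j=i$. This proves the first claim.

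Also $\mathbb E_Qw=\mathbb E_Q\phi(S)$. The lower bounds follow from Jensen's inequality and from $\phi(s)\ge\max\{-s,0\}$.

Now fix $x$, and let $\delta_j=\lambda_j(1-2x_j)$ be the change in $S$ when coordinate $j$ flips. We have $\sum_j|x_j-q_j|\delta_j=-S$ and $\phi(s)-s\phi'(s)=(1-s^2)_+/4$. Therefore

$$w=\tfrac14(1-S^2)_++\sum_j|x_j-q_j|\big[\phi(S+\delta_j)-\phi(S)-\delta_j\phi'(S)\big].$$

The first term is at most $\frac e4e^{-S}$. Since $0\le\phi''(s)\le\frac e2e^{-s}$, each bracket lies between $0$ and $\frac e2e^{-S}(e^{-\delta_j}-1+\delta_j)$.

Let $\ell_j=Q_j(x_j)/P_j(x_j)$. Checking both values of $x_j$ gives $|x_j-q_j|(e^{-\delta_j}-1)=\ell_j-1$. Hence

$$\sum_j|x_j-q_j|(e^{-\delta_j}-1+\delta_j)=D+\sum_j(\ell_j-1-\log\ell_j).$$

Each summand on the right is nonnegative and has $P$-mean $\mathrm{d_{KL}}(p_j\|q_j)$. It is therefore at most $\mathrm{d_{KL}}(p_j\|q_j)/\alpha$. ∎

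**Proof of Theorem 1.** We first bound the effect of replacing $q$ by $q'$. With $u_j=\ell_j-1$, Taylor's formula gives

$$D=\sum_j\mathbb E_P\int_0^1\frac{(1-t)u_j^2}{1+tu_j}dt,\qquad\bar D=\sum_j\mathbb E_P\int_0^1\frac{(1-t)u_j^2}{(1+tu_j)^2}dt.$$

Passing to $q'$ multiplies $u_j$ by $1+\tau$. Put $y=\tau/\beta=1/(4(1+D))$, so that $\tau\le y/2\le1/8$. Since $u_j\ge-1$ and $1+tu_j\ge\beta$, we have $1+t(1+\tau)u_j\ge(1-y)(1+tu_j)$. Thus

$$D'\le\frac{(1+\tau)^2}{1-y}D\le(1+3y)D\le D+\tfrac34,\qquad\bar D'\le\frac{(1+\tau)^2}{(1-y)^2}\bar D\le\tfrac94\bar D.$$

By Lemma 1, $a$ takes values in $[0,1]$. An accepted candidate has law proportional to $Q'w'$, so its mean is $q'$. Moreover,

$$\frac1{\mathbb E_Pa}=\frac{Ze^{D'}}{\mathbb E_{Q'}w'}\le4Ze^{D'}\le26\,e^D(1+D+\bar D/\alpha).$$

Since $2/\eta\le9(1+D)/\beta$, the assumption on $N$ gives $1-\rho\le\eta/2$. The coin in Step 4 therefore exists, and an accepted index is sent with probability exactly $1-\eta$. The candidate $X^N$ is independent of this decision. Hence $\mathbb EY=(1-\eta)q'+\eta p=q$.

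If $\beta=\alpha$, the integral formulas give $\bar D\le D/\alpha$. We also have $V'\asymp_\alpha\sum_j(q_j-p_j)^2\asymp_\alpha D$ and $\mathbb E_{Q'}S'^4\le3V'^2+C_\alpha V'$. Hölder's inequality and Lemma 1 then give $\mathbb E_{Q'}w'\ge c_\alpha\sqrt{1+D}$. This proves the second bound on $N$.

To toss the coin, write

$$\frac{1-\eta}\rho=\sum_{m\ge0}(1-\eta)\eta^m\Big(\frac{1-\rho}\eta\Big)^m.$$

Draw $m$ with probability $(1-\eta)\eta^m$, and declare heads if $m$ coins of bias $(1-\rho)/\eta\le1/2$ all show heads. A run of Step 3 on private candidates fails with probability $1-\rho$. By (B), we need at most $\frac\eta{1-\eta}\cdot\frac{19}\eta\le22$ such runs on average, and each takes $O(Nd)$ operations. ∎

### B.2 Notation and a Search Lemma

From now on, $p,q\in[\alpha,1-\alpha]^d$ and $\sigma=\sqrt V>0$. (If $V=0$, then $N_k=1$.) Norms of functions on $\{0,1\}^d$ are taken under $Q$. Constants $c,C$ depend only on $\alpha$, except in Appendix B.3, where they may also depend on $k$.

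Put $\Lambda=2\log(1/\alpha)$. Then $|\lambda_j|\le\Lambda$, $\frac\alpha2\le v_j\le\frac14$, and $\frac\alpha2|\lambda_j|\le|q_j-p_j|\le\frac14|\lambda_j|$. Consequently $D\asymp V\asymp\sum_j\lambda_j^2$. Define

$$\chi_j=\frac{x_j-q_j}{\sqrt{v_j}},\qquad a_j=\frac{\lambda_j\sqrt{v_j}}\sigma,\qquad W=\frac S\sigma=\sum_ja_j\chi_j.$$

For $A\subseteq[d]$, let $\chi_A$ and $a_A$ denote the products over $j\in A$. The $\chi_A$ form an orthonormal basis, and we write $f=\sum_A\hat f(A)\chi_A$. We have

$$\sum_ja_j^2=1,\qquad|a_j\chi_j|\le\frac\Lambda\sigma,\qquad|a_j|\le\frac\Lambda{2\sigma},\qquad\sum_{|A|=l}a_A^2\le\frac1{l!}.\tag1$$

Let $\varphi_j(t)=\mathbb E_Qe^{ita_j\chi_j}$. For complex $t$ with $|t|\le\sigma/\Lambda$, Taylor expansion gives

$$|\varphi_j(t)-e^{-a_j^2t^2/2}|\le Ca_j^2|t|^3/\sigma,\qquad|\mathbb E_Q[\chi_je^{ita_j\chi_j}]|\le2|a_jt|.\tag2$$

Let $\tilde Q$ be a product law whose $j$-th parameter lies between $p_j$ and $q_j$. Then $|\mathbb E_{\tilde Q}\chi_j|\le\sigma|a_j|/\alpha$. By (1) and Cauchy–Schwarz,

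$$|\mathbb E_{\tilde Q}f|\le2(1+\sigma/\alpha)^{\deg f}\|f\|_2.\tag3$$

For any function $0\le\omega\le1$, Hölder's inequality gives

$$\mathbb E_Q[|f|\omega]\ge(\mathbb E_Q[f^2\omega])^{3/2}/\|f\|_4^2.\tag4$$

Say that a rule *wins* for $f$ if $\mathbb Ef(Y)>0$. By Proposition 1, we have $N_k\le N$ as soon as every $f\in\mathcal F_k$ with $\|f\|_2=1$ has a winning rule with at most $N$ candidates. **The rule may depend on $f$.** All remaining upper bounds are proved in this way.

If a law $\mu$ satisfies $\mu\le MP$, a *scan for $\mu$* accepts each fresh candidate $x$ with probability $\mu(x)/(MP(x))$. With $m$ candidates it fails with probability at most $e^{-m/M}$. On success, the first accepted candidate has law $\mu$. When all scans of a rule fail, the rule outputs one further fresh candidate.

**Lemma 2.** *Let $f\in\mathcal F_k$ with $\|f\|_2=1$, and let $t,B\ge0$. If $\mathbb E_Q[f_+\mathbf 1\{S\le t\}]\ge e^{-Bk}$, then $f$ has a winning rule with at most $e^{C_Bk}(1+\sigma)e^{D+t}$ candidates, where $C_B$ depends only on $B$ and $\alpha$. Moreover, for every $k$,*

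$$\log N_k\le D+C(\sqrt{kV}+k).\tag5$$

*Proof.* Put $\varepsilon=e^{-Bk}$ and $\mathcal E=\{f>0,\ S\le t\}$. By Cauchy–Schwarz, $Q(\mathcal E)\ge\varepsilon^2$. So $\mu=Q(\cdot\mid\mathcal E)$ satisfies $\mu\le\varepsilon^{-2}e^{D+t}P$ and $\mathbb E_\mu f\ge\varepsilon$. Scan for $\mu$ with $\lceil\varepsilon^{-2}e^{D+t}\log(8(1+\sigma/\alpha)^k/\varepsilon)\rceil$ candidates. By (3) with $\tilde Q=P$, we get $\mathbb Ef(Y)\ge7\varepsilon/8-\varepsilon/4>0$.

For (5), inequality (4) and (H) give $\mathbb E_Qf_+=\|f\|_1/2\ge2e^{-Bk}$ for some $B=B(\alpha)$. Hoeffding's inequality gives $Q(W>z)\le e^{-\alpha z^2}$, so $\mathbb E_Q[f_+\mathbf 1\{W>z\}]\le e^{-\alpha z^2/2}$. Apply the first part with $t=\sigma\sqrt{2Bk/\alpha}$. ∎

### B.3 Fixed Order

We want to condition on $S$ to precision $O(1)$. Since $S$ may be lattice-valued or nearly so, we first add bounded noise whose characteristic function is small wherever that of $S$ fails to decay.

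Let $U=U_0+U_1+\dots+U_{k+1}$, with summands independent of each other and of $S$. Here $U_0$ is uniform on $[-\frac12,\frac12]$. Each other summand is distributed as $\lambda_J(\xi-\xi')$, where $\Pr(J=j)=a_j^2$ and $\xi,\xi'$ are uniform on $[0,1]$, all independent. Then $|U|\le C$, and $U$ has a continuous density $\kappa\le1$.

Let $\gamma$ be the standard normal density, and define

$$g_f(z)=\sigma\,\mathbb E_Q[f\,\kappa(\sigma z-S)],\qquad\bar f(z)=\sum_lb_l\,\mathrm{He}_l(z),\qquad b_l=\sum_{|A|=l}\hat f(A)a_A.$$

Then $|b_l|\le\|f\|_2$ and $\mathbb E\bar f(G)=\mathbb E_Qf$.

**Lemma 3.** *If $\sigma\ge1$ and $\deg f\le2k$, then $\sup_z|g_f(z)-\bar f(z)\gamma(z)|\le C\|f\|_2/\sigma$.*

*Proof.* Fix $A$ with $|A|=l\le2k$. We have

$$\mathbb E_Q[\chi_je^{ita_j\chi_j}]=\sqrt{v_j}\,\big(e^{it\lambda_j(1-q_j)/\sigma}-e^{-it\lambda_jq_j/\sigma}\big)=ita_j\,\mathbb Ee^{it\lambda_j(\xi-q_j)/\sigma}.$$

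Hence the Fourier transform of $g_{\chi_A}$ is $a_A(it)^l\Phi_A(t)$, where

$$\Phi_A(t)=\mathbb Ee^{itU/\sigma}\prod_{j\in A}\mathbb Ee^{it\lambda_j(\xi-q_j)/\sigma}\prod_{j\notin A}\varphi_j(t).$$

Put $\psi(t)=\sum_jv_j(1-\cos(\lambda_jt/\sigma))$. Each of $U_1/\sigma,\dots,U_{k+1}/\sigma$ has characteristic function $2\psi(t)/t^2$. Also,

$$|\varphi_j(t)|^2=1-2v_j(1-\cos(\lambda_jt/\sigma)),$$

so $\prod_{j\notin A}|\varphi_j(t)|\le e^{k-\psi(t)}$. For all real $t\neq0$, it follows that

$$|\Phi_A(t)|\le e^k(2/t^2)^{k+1}\psi(t)^{k+1}e^{-\psi(t)}\le C|t|^{-2k-2}.\tag6$$

For $|t|\le\sigma/\Lambda$, we have $|\varphi_j(t)|\le e^{-a_j^2t^2/3}$ and $a_j^2t^2\le1/4$. Telescoping with (2) gives

$$\Big|\prod_{j\notin A}\varphi_j(t)-\prod_{j\notin A}e^{-a_j^2t^2/2}\Big|\le C\sigma^{-1}|t|^3e^{-t^2/3}.$$

The other factors of $\Phi_A$, and the factors $e^{-a_j^2t^2/2}$ with $j\in A$, have modulus at most one and equal $1+O(|t|/\sigma)$. On this range we therefore have

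$$|\Phi_A(t)-e^{-t^2/2}|\le C\sigma^{-1}(|t|+|t|^3)e^{-t^2/3}.$$

Using (6) for $|t|>\sigma/\Lambda$, we obtain $\int|t|^l|\Phi_A(t)-e^{-t^2/2}|\,dt\le C/\sigma$.

The Fourier transform of $\mathrm{He}_l\gamma$ is $(it)^le^{-t^2/2}$. Fourier inversion thus gives $|g_{\chi_A}-a_A\mathrm{He}_l\gamma|\le C|a_A|/\sigma$. Multiply by $\hat f(A)$, sum over $A$, and apply Cauchy–Schwarz with (1). ∎

**Lemma 4.** *Let $F$ be a real polynomial of degree at most $2r$ with $\mathbb EF(G)=0$, and let $\varepsilon>0$. Suppose that $F\le\varepsilon$ on $[-h_r-1,h_r+\delta]$, and that the coefficient $b$ of $z^{2r}$ satisfies $b\le\varepsilon$. If $0<\delta\le\delta_0(r)$, then every coefficient of $F$ is at most $C_r\varepsilon/\delta$ in absolute value.*

*Proof.* Let $H=\varepsilon-F$, and let $\|H\|$ be its largest absolute coefficient. Let $z_1,\dots,z_r\in[-h_r,h_r]$ be the zeros of $\mathrm{He}_r$, with Gauss weights $\nu_i>0$. The polynomial $H+b\,\mathrm{He}_r^2$ has degree at most $2r-1$, so Gauss quadrature gives

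$$\varepsilon+r!\,b=\sum_i\nu_iH(z_i).$$

Since $H(z_i)\ge0$ and $b\le\varepsilon$, we get $|b|\le\varepsilon$ and $H(z_i)\le C\varepsilon$.

For $\delta\le1$, Taylor's formula gives $0\le H(z_i\pm\delta)\le H(z_i)\pm\delta H'(z_i)+C\delta^2\|H\|$. Hence $|H'(z_i)|\le C\varepsilon/\delta+C\delta\|H\|$.

The numbers $b$, $H(z_i)$ and $H'(z_i)$ determine $H$ linearly. Thus $\|H\|\le C\varepsilon/\delta+C\delta\|H\|$, and for small $\delta$ the last term can be absorbed. ∎

**Proof of Theorem 2.** Write $r=\lceil k/2\rceil$ and $h=h_r$. If $\sigma$ is bounded, then so is $D$, and the theorem follows from (5) and $N_k\ge1$. We may therefore assume that $\sigma$ exceeds a large constant.

*Lower bound.* Every rule satisfies $\Pr(Y=x)\le NP(x)$. A $k$-exact rule thus satisfies

$$\mathbb E_Qf\le N\,\mathbb E_Pf_+\qquad\text{whenever }\deg f\le k.\tag7$$

Let $L(z)=\mathrm{He}_r(z)/(z-h)$. By orthogonality, $\mathbb E[(G-h)L(G)^2]=0$. By (1), the cumulant of $W$ of order $m\ge3$ is $O(\sigma^{2-m})$. So the first $2r$ moments of $W$ and $G$ differ by $O(1/\sigma)$. For a large enough constant $T$, the polynomial

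$$f=(W-h+T/\sigma)\,L(W)^2$$

therefore satisfies $\mathbb E_Qf\ge1/\sigma$. Its degree is at most $2r-1\le k$.

Put $y=S-h\sigma+T$. Then $f_+\le C\sigma^{-1}(1+y)^{2r-1}\mathbf 1\{y\ge0\}$. By Berry–Esseen, $y$ falls in any unit interval with $Q$-probability at most $C/\sigma$. Hence

$$\mathbb E_Pf_+=e^{-D-h\sigma+T}\,\mathbb E_Q[e^{-y}f_+]\le C\sigma^{-2}e^{-D-h\sigma}.$$

Now (7) gives $N\ge c\,\sigma e^{D+h\sigma}$.

*Upper bound.* Since $N_{2r-1}\le N_{2r}$, we may take $k=2r$. Let $T\ge1$ be a new constant, to be chosen in Step 3, and assume $T/\sigma\le\delta_0(r)\le1$. The constants $c,C$ below do not depend on $T$.

Suppose that some $f\in\mathcal F_k$ with $\|f\|_2=1$ has no winning rule with at most $C'\sigma e^{D+h\sigma+T}$ candidates. Here $C'$ is large enough to cover the three rules below. We derive a contradiction.

*Step 1: $\bar f\le C/\sigma$ on $[-h-1,\,h+T/\sigma]$.* Let $g_1$ be $g_f$ for the constant function $1$. By Lemma 3, $g_1\ge c$ on $[-h-2,h+1]$. For $z$ in this interval, define the law

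$$Q_z(x)=Q(x)\,\sigma\kappa(\sigma z-S(x))/g_1(z).$$

It is supported on $\{S\le\sigma z+C\}$, so

$$Q_z\le M(z)P,\qquad M(z)=C\sigma e^{D+\sigma z}\ge1.$$

Lemma 3 also gives $\mathbb E_{Q_z}f=\bar f(z)+O(1/\sigma)$.

Fix $z\in[-h-1,h+T/\sigma]$. For $m=0,1,\dots,\lfloor\sigma\rfloor$ in turn, scan for $Q_{z-m/\sigma}$ with $\lceil M(z-m/\sigma)\rceil$ candidates, and stop at the first success. The numbers $M(z-m/\sigma)$ decrease geometrically, so this uses at most $CM(z)$ candidates. Stage $m$ is reached with probability at most $e^{-m}$. Using (3) for the event that all stages fail,

$$|\mathbb Ef(Y)-\bar f(z)|\le\sum_{m\ge0}e^{-m}\frac{C(1+m)}\sigma+Ce^{-\sigma}\sigma^k\le\frac C\sigma.$$

This rule does not win, so $\bar f(z)\le C/\sigma$.

*Step 2: $b_k\le C/\sigma$.* Let $\tilde Q$ be the product law with parameters $\tilde q_j=q_j-\alpha v_j\lambda_j$. Then $\mathbb E_{\tilde Q}\chi_j=-\alpha\sigma a_j$, so

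$$\mathbb E_{\tilde Q}f=\sum_{l\le k}b_l(-\alpha\sigma)^l.$$

We can write $\tilde q_j=(1-t_j)q_j+t_jp_j$ with $t_j\in[2\alpha^2,1/2]$. By convexity, $\mathrm{D_{KL}}(\tilde Q\|P)\le(1-2\alpha^2)D$. The $j$-th summand of $\log(\tilde Q/P)$ has range at most $|\lambda_j|$. By Hoeffding's inequality, the event $\mathcal E=\{x:\tilde Q(x)\le e^DP(x)\}$ therefore has $\tilde Q$-probability at least $1-e^{-c\sigma^2}$.

Scan for $\tilde Q(\cdot\mid\mathcal E)\le2e^DP$ with $\lceil2\sigma e^D\rceil$ candidates. The scan fails with probability at most $e^{-\sigma}$. By (3) and (H), we have $\mathbb E_{\tilde Q}f^2\le C\sigma^{2k}$ and $|\mathbb E_Pf|\le C\sigma^k$. Cauchy–Schwarz then gives $\mathbb Ef(Y)=\mathbb E_{\tilde Q}f+O(1)$. This rule does not win, and $k$ is even. Hence $b_k(\alpha\sigma)^k\le C\sigma^{k-1}$.

*Step 3: a winning rule.* Lemma 4, with $\varepsilon=C/\sigma$ and $\delta=T/\sigma$, shows that all coefficients of $\bar f$ are at most $C/T$ in absolute value. Let

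$$\omega(x)=\Pr(S(x)+U\in[-2\sigma,-\sigma]).$$

For large $\sigma$, we have $0\le\omega\le\mathbf 1\{S\le0\}$. By Lemma 3,

$$|\mathbb E_Q[f\omega]|=\Big|\int_{-2}^{-1}g_f\Big|\le\frac CT+\frac C\sigma.$$

The polynomial $\overline{f^2}$ has degree at most $2k$ and Gaussian mean $1$. By equivalence of norms on such polynomials, $\int_{-2}^{-1}|\overline{f^2}|\gamma\ge c$. Since $g_{f^2}\ge0$, Lemma 3 and (H) give

$$\mathbb E_Q[f^2\omega]=\int_{-2}^{-1}|g_{f^2}|\ge c-C/\sigma.$$

By (4), $\mathbb E_Q[|f|\omega]\ge c_1$, where $c_1>0$ does not depend on $T$. Choose $T$ large, and then the lower threshold on $\sigma$ large. We obtain

$$2\,\mathbb E_Q[f_+\omega]=\mathbb E_Q[|f|\omega]+\mathbb E_Q[f\omega]\ge c_1/2.$$

Lemma 2 with $t=0$ now gives a winning rule with at most $C\sigma e^D$ candidates. This is a contradiction, since $h\ge0$. ∎

### B.4 Growing Order

For growing $k$, the error $1/\sigma$ in Lemma 3 is too large. We obtain an exponentially small error by allowing a slightly larger degree. Let $\gamma_\theta$ be the centered normal density with variance $\theta$.

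**Lemma 5.** *Let $\varepsilon,\theta\in(0,1]$ and $B\ge1$. There is $C_*=C_*(\alpha,\varepsilon,\theta,B)$ with the following property. If $K\ge1$, $\sigma\ge C_*\sqrt K$ and $\deg f\le K$, then some real polynomial $\Pi_f$ of degree at most $(1+\varepsilon)K$ satisfies*

$$\int\Pi_f\gamma_{1+\theta}=\mathbb E_Qf,\qquad\sup_z\big|\mathbb E_Q[f\gamma_\theta(z-W)]-\Pi_f(z)\gamma_{1+\theta}(z)\big|\le e^{-BK}\|f\|_2.$$

*Proof.* Let $\|f\|_2=1$, and consider the entire function

$$\Gamma(t)=e^{t^2/2}\,\mathbb E_Q[fe^{itW}]=\sum_A\hat f(A)\prod_{j\in A}e^{a_j^2t^2/2}\mathbb E_Q[\chi_je^{ita_j\chi_j}]\prod_{j\notin A}e^{a_j^2t^2/2}\varphi_j(t).$$

Let $M\ge1$ and $\sigma\ge\Lambda M^3\sqrt K$. On the circle $|t|=M\sqrt K$, the bounds (1) and (2) give

$$|\Gamma(t)|\le e^{C|t|^3/\sigma}\Big(\sum_{l\le K}\frac{(C|t|)^{2l}}{l!}\Big)^{1/2}\le(C_0M)^K,\tag8$$

where $C_0$ depends only on $\alpha$.

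Let $\Gamma_m$ be the Taylor polynomial of $\Gamma$ of degree $m=\lfloor(1+\varepsilon)K\rfloor$, and let $2\le R\le M/2$. For $|t|\le R\sqrt K$, Cauchy's estimates give

$$|\Gamma(t)-\Gamma_m(t)|\le2(C_0M)^K(R/M)^{(1+\varepsilon)K}\le2(C_0R^2M^{-\varepsilon})^K.$$

For real $|t|\ge R\sqrt K$, we have $|\Gamma(t)|\le e^{t^2/2}$. On this range, (8) with $M=1$ gives $|\Gamma_m(t)|\le2C_0^K(|t|/\sqrt K)^{2K}\le2e^{t^2/2}$, provided $R$ is large. Hence

$$\int_{\mathbb R}|\Gamma-\Gamma_m|\,e^{-(1+\theta)t^2/2}dt\le6(C_0R^2M^{-\varepsilon})^K+3\int_{|t|\ge R\sqrt K}e^{-\theta t^2/2}dt.$$

Choose first $R$ and then $M$ so that this is at most $e^{-BK}$ for all $K\ge1$.

The function $z\mapsto\mathbb E_Q[f\gamma_\theta(z-W)]$ has Fourier transform $\Gamma(t)e^{-(1+\theta)t^2/2}$. Since $\Gamma_m$ is a real polynomial in $it$, the function $\Gamma_m(t)e^{-(1+\theta)t^2/2}$ is the transform of $\Pi_f\gamma_{1+\theta}$ for a real polynomial $\Pi_f$ of degree at most $m$. Fourier inversion and $\Gamma_m(0)=\mathbb E_Qf$ complete the proof. ∎

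**Proof of Theorem 3.** By passing to subsequences and using Theorem 2, we may assume $k\to\infty$. Put $r=\lceil k/2\rceil$, so that $h_r\sim\sqrt{2k}$.

*Lower bound.* Let $\deg g\le r-1$ and $\|g\|_2=1$. Apply (7) to $f=g^2(S-t)$ with $t=\mathbb E_Q[g^2S]-1$. Then $\mathbb E_Qf=1$, and $(S-t)_+e^{-S}\le e^{-t-1}$. This gives

$$\log N\ge D+\mathbb E_Q[g^2S].\tag9$$

Let $e_l=\sum_{|A|=l}a_A\chi_A$. The expectation $\mathbb E_Q[S\chi_A\chi_{A'}]$ equals $\sigma a_j$ if $A\triangle A'=\{j\}$. It equals $\sum_{j\in A}\lambda_j(1-2q_j)$ if $A=A'$, and it is zero otherwise. Therefore

$$\mathbb E_Q[Se_le_{l+1}]=\sigma(l+1)\|e_{l+1}\|_2^2,\qquad\mathbb E_Q[Se_l^2]\ge-l\Lambda\|e_l\|_2^2.$$

Moreover,

$$(l+1)\|e_{l+1}\|_2^2=\sum_{|A|=l}a_A^2\Big(1-\sum_{j\in A}a_j^2\Big)\ge\Big(1-\frac{l\Lambda^2}V\Big)\|e_l\|_2^2.$$

Assume $V>r\Lambda^2$, which holds eventually. In the orthonormal system $(e_l/\|e_l\|_2)_{0\le l<r}$, the form $\mathbb E_Q[g^2S]$ is tridiagonal. Its diagonal entries are at least $-r\Lambda$, and its $(l,l+1)$ entry is at least $\sqrt{l+1}\sqrt{V-r\Lambda^2}$.

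The symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{r-1}$ has characteristic polynomial $\mathrm{He}_r$. Use its nonnegative top unit eigenvector as the coefficients of $g$ in (9). This gives

$$\log N\ge D+h_r\sqrt{V-r\Lambda^2}-r\Lambda=D+(1-o(1))\sqrt{2kV}.$$

*Upper bound.* Fix $\varepsilon\in(0,1)$, and let $f\in\mathcal F_k$ with $\|f\|_2=1$. Let $B=B(\alpha)\ge1$ be chosen below. Put

$$\theta=\frac{\varepsilon^2}{2B},\qquad z_0=(1+\varepsilon)^3\sqrt{2k},\qquad\mathcal I=[-z_0,z_0],\qquad\omega=\int_{\mathcal I}\gamma_\theta(z-W)\,dz\in[0,1].$$

Since $k/V\to0$, Lemma 5 eventually applies to $f$ with $K=k$ and to $f^2$ with $K=2k$.

First we bound $\mathbb E_Q[|f|\omega]$ from below. Let $\Pi$ be a polynomial of degree at most $4k$. Expanding it in Legendre polynomials on $[-\sqrt k,\sqrt k]$ gives

$$|\Pi(z)|\le C^k\big(1+2|z|/\sqrt k\big)^{4k}\int_{|y|\le\sqrt k}|\Pi(y)|\,dy.$$

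We have $\int(1+2|z|/\sqrt k)^{4k}\gamma_{1+\theta}(z)\,dz\le2e^{64k}$, and $\gamma_{1+\theta}\ge ce^{-k/2}$ on $[-\sqrt k,\sqrt k]$. Since $\int\Pi_{f^2}\gamma_{1+\theta}=1$, it follows that $\int_{|z|\le\sqrt k}|\Pi_{f^2}|\gamma_{1+\theta}\ge e^{-Ck}$, with $C$ absolute. Lemma 5 now gives

$$\mathbb E_Q[f^2\omega]\ge e^{-Ck}-2\sqrt k\,e^{-2Bk}\|f\|_4^2.$$

By (H) and (4), there is $B_0=B_0(\alpha)$ such that, for any choice $B\ge B_0$,

$$\mathbb E_Q[|f|\omega]\ge e^{-B_0k}.\tag{10}$$

We take $B=B_0+1$.

Next we show that the positive part of $f$ carries a fixed share of (10). We have $\int\Pi_f\gamma_{1+\theta}=0$. For large $k$, rescaling (R) therefore gives $|\int_{\mathcal I}\Pi_f\gamma_{1+\theta}|\le\frac12\int_{\mathcal I}|\Pi_f|\gamma_{1+\theta}$. Consequently,

$$\int_{\mathcal I}|\Pi_f|\gamma_{1+\theta}\le4\int_{\mathcal I}(\Pi_f)_+\gamma_{1+\theta}.$$

Put $\Delta=2z_0e^{-Bk}$. By Lemma 5, the left side is at least $|\mathbb E_Q[f\omega]|-\Delta$, and the integral on the right is at most $\mathbb E_Q[f_+\omega]+\Delta$. Thus

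$$e^{-B_0k}\le\mathbb E_Q[|f|\omega]=2\,\mathbb E_Q[f_+\omega]-\mathbb E_Q[f\omega]\le6\,\mathbb E_Q[f_+\omega]+5\Delta.$$

On the event $\{W>z_0+\varepsilon\sqrt k\}$, we have $\omega\le e^{-\varepsilon^2k/(2\theta)}=e^{-Bk}$. Hence, for large $k$ and uniformly in $f$,

$$\mathbb E_Q\big[f_+\mathbf 1\{W\le z_0+\varepsilon\sqrt k\}\big]\ge\frac{e^{-B_0k}-5\Delta}6-e^{-Bk}\ge e^{-Bk}.$$

Lemma 2 and Proposition 1 give

$$\log N_k\le D+\sigma(z_0+\varepsilon\sqrt k)+Ck+\log(1+\sigma).$$

The last two terms are $o(\sqrt{kV})$, and $\varepsilon$ was arbitrary. ∎

**Proof of Corollary 2.** For achievability, draw uniform candidates $X^i$ and apply a $k$-exact rule to the vectors $X^i\oplus b$.

For the converse, let $\bar P$ be the law of the decoder's output when the message is uniform on $[N]$ and independent of the shared randomness. For every input $b$, the law of $Y$ is at most $N\bar P$. Hence $\mathbb E_Qf\le N\,\mathbb E_{X\sim\bar P}f_+(X\oplus b)$ whenever $\deg f\le k$. Averaging over a uniform $b$ gives (7), which is the only property of a rule used in the lower bounds of Theorems 2 and 3. ∎
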